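\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A Short Regret Analysis of Decentralized Multi-agent Bandits\\
with Heterogeneous Rewards on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound of order $\log T$ that Xu and Klabjan established for
DrFed-UCB, a decentralized bandit algorithm for clients with heterogeneous rewards on
time-varying random graphs. We derive it, for the same algorithm and in a sharper form,
from three elementary lemmas. The pull counts of the clients stay within a constant of one
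another. Each network-wide estimator is a convex combination of averages of sample means
whose mean age is small. One union bound controls all such averages. The argument applies
to each graph sequence in the conditioning event separately, and it gives the
sub-exponential and mean-gap independent bounds at the same time. The original statement
and its proof use different exploration constants, and we treat both. The constant in the
proof works with a burn-in period that does not depend on the gaps. The constant in the
statement works with one that does, as the statement permits, and we show that this
dependence is necessary when there are many clients.
\end{abstract}

\section{Introduction}

In a multi-agent multi-armed bandit (MAB) with heterogeneous rewards, several clients face
the same arms but observe different reward distributions. They seek the arm whose mean,
averaged over all clients, is largest. No client can find this arm alone, and in the
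decentralized version each client talks only to its neighbors in a graph.

\citet{zhu2021} solved this problem on a fixed graph. They combined gossip averaging with
the upper confidence bound (UCB) rule of \citet{auer2002} and with a rule that makes a
client catch up on arms it has sampled too rarely. \citet{zhu2023} treated time-varying
graphs. \citet{xk} introduced DrFed-UCB for random graphs. Their main result (Theorem~2
there) is an explicit regret bound of order $\log T$ for sub-Gaussian rewards, conditional
on an event determined by the graphs. Their Theorems~3 and~4 are its sub-exponential and
mean-gap independent counterparts.

Later work changes the model or the algorithm. \citet{xu2025} and \citet{wang2025} adapt
the framework to stochastic block models and to heavy-tailed dynamics. \citet{zhang2025}
and \citet{liu2025} use arm elimination; the latter allow any edge probability and obtain
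a better dependence on the number of clients. \citet{hu2026} treat stochastic and
adversarial rewards together. We are not aware of an analysis of DrFed-UCB itself that is
shorter than the original one.

That analysis imports two lemmas on pull counts from \citet{zhu2023}. It argues by
induction that the network-wide estimators are unbiased, bounds their conditional moment
generating functions by a second induction based on H\"older's inequality, and estimates
the time spent catching up. Most of these steps are then repeated for sub-exponential
rewards. The inductions treat the rewards as independent given the pull counts, although
the counts depend on the rewards.

Our proof never studies the distribution of a network-wide estimator. Every update gives
weight $1/M$ to a recent average of the $M$ local sample means. The estimator is therefore
a convex combination of such averages, and by Jensen's inequality only their \emph{mean}
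age matters. We also track only the largest pull count of each arm. Catching up never
raises it, so the time spent catching up need not be estimated. The only probabilistic
step is a Chernoff bound for sums of independent variables with fixed coefficients.

Several ingredients have precedents. Lemma~\ref{lem:counts} is a version of the
consistency lemmas of \citet{zhu2021} and \citet{zhu2023}. It uses their ideas that
counters spread through the graph and that all clients make equally many pulls, and it
replaces their argument by contradiction with a one-step induction. That catching up does
not raise the counters is noted in the proof of Proposition~10 of \citet{xk}. Unrolling an
averaging recursion is standard \citep{tsitsiklis1986,martinez2019}. The union bound over
sample sizes and the final comparison of indices come from \citet{auer2002}, and a union
bound over vectors of sample sizes appears in \citet{gai2012}.

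Section~\ref{sec:model} recalls the problem and the algorithm. Section~\ref{sec:regret}
states the bounds and compares them with the original ones. Appendix~\ref{app:proofs}
contains the complete proofs, and Appendix~\ref{app:constants} explains the restriction on
the parameters.

\section{Problem Formulation and Methodologies}\label{sec:model}

\subsection{Problem Formulation}

There are $M\ge2$ clients, $K\ge2$ arms and $T\ge2$ rounds. In round $t$ the clients are
the vertices of an undirected graph $G_t$, and $\mathcal N_m(t)$ consists of client $m$
and its neighbors. Write $G=(G_t)_{t\le T}$.

The $r$-th pull of arm $i$ by client $m$ returns $X^m_{i,r}\in[0,1]$, whose law depends
only on $(m,i)$ and has mean $\mu^m_i$. These variables are independent of one another and
of $G$. Indexing rewards by pulls instead of rounds does not change the law of the process
\citep[Section~4.6]{lattimore2020}. The global mean $\mu_i=\frac1M\sum_m\mu_i^m$ has a
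unique maximizer $i^*$. Put $\Delta_i=\mu_{i^*}-\mu_i$ and
$\Delta=\min_{i\ne i^*}\Delta_i$. If client $m$ pulls arm $a_m^t$ in round $t$, the regret
is
\[
R_T=T\mu_{i^*}-\frac1M\sum_{t=1}^T\sum_{m=1}^M\mu^m_{a_m^t}.
\]

\subsection{Algorithms}

\subsubsection{Graph Generation}

\citet{xk} consider two models. In the Erd\H{o}s--R\'enyi (E-R) model each edge is present
independently with probability $c$. In the uniform model $G_t$ is uniform over the
connected graphs, which they simulate by a Markov chain that proposes to flip a uniformly
chosen edge. The law of $G$ matters below only in Theorem~\ref{thm:event}.

\subsubsection{Main Algorithm}

Let $n_{m,i}(t)$ be the number of pulls of arm $i$ by client $m$ before round $t$, and let
$\bar\mu^m_i(t)$ be their sample mean. Each client also keeps a network-wide counter
$N_{m,i}(t)$ and a network-wide estimator $\tilde\mu^m_i(t)$. Given $t$, let $t_{m,j}$ be
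the last round up to $t$ in which $m$ and $j$ exchanged messages, or $0$ if there is none.
We need the algorithm only when every pair has exchanged messages by the end of the
burn-in period. The weights in equation~(2) of \citet{xk} are then $(M-1)/M^2$ and
$1/M^2$, and DrFed-UCB reads as follows.

\paragraph{Burn-in period}
In rounds $1,\dots,L$ all clients pull the arms in the same cyclic order. From round
$\tau_1+1\le L$ on, they send their updated sample means to their neighbors. For $t>L$,
define the \emph{snapshot}
\[
Y^m_i(t)=\frac1M\sum_{j=1}^M
\bigl(\text{the last sample mean of arm $i$ that $m$ received from $j$ before round $t$}\bigr).
\]
The initial values are $N_{m,i}(L+1)=n_{m,i}(L+1)$ and $\tilde\mu^m_i(L+1)=Y^m_i(L+1)$.

\paragraph{UCB}
In round $t>L$, client $m$ is \emph{behind} on arm $i$ if $n_{m,i}(t)\le N_{m,i}(t)-K$. If
it is behind on some arms, it pulls one of them. Otherwise it makes a \emph{UCB pull},
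which maximizes $\tilde\mu^m_i(t)+F(m,i,t)$. The radius $F$ is specified in
Section~\ref{sec:assumptions}.

\paragraph{Transmission and update}
Neighbors exchange $\bar\mu(t)$, $\tilde\mu(t)$ and $N(t)$, and then set
\begin{align}
N_{m,i}(t+1)&=\max\Bigl\{n_{m,i}(t+1),\ \max_{j\in\mathcal N_m(t)}N_{j,i}(t)\Bigr\},
\label{eq:N}\\
\tilde\mu^m_i(t+1)&=\frac1M\,Y^m_i(t+1)
+\Bigl(1-\frac1M\Bigr)\frac1M\sum_{j=1}^M\tilde\mu^j_i\bigl(\max\{t_{m,j},L+1\}\bigr).
\label{eq:mu}
\end{align}

Where the pseudocode of \citet{xk} is ambiguous or differs from their analysis, we have
followed the analysis. A client that is behind chooses among the arms on which it is
behind, as in the proof of their Proposition~10 and in \citet{zhu2021}. Burn-in samples
are kept, as in the proof of their Proposition~6. An estimator dated before round $L+1$
means the initial one, as in the proof of their Proposition~7. Our proof is unchanged if
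client $m$ uses its own initial estimator in this last case.

\section{Regret Analyses}\label{sec:regret}

\subsection{Model Assumptions}\label{sec:assumptions}

Both reward models say that, for some $\sigma>0$ and $\alpha\ge0$,
\begin{equation}\label{eq:mgf}
E\,e^{\lambda(X^m_{i,r}-\mu^m_i)}\le e^{\lambda^2\sigma^2/2}
\qquad\text{whenever }\alpha|\lambda|<1.
\end{equation}

\paragraph{Sub-g} Here $\alpha=0$ and $F(m,i,t)=\sqrt{C_1\ln t/n_{m,i}(t)}$. We put
$C_2=0$.

\paragraph{Sub-e} Here $\alpha$ is arbitrary and
$F(m,i,t)=\sqrt{C_1\ln T/n_{m,i}(t)}+C_2\ln T/n_{m,i}(t)$.

Since the rewards lie in $[0,1]$, inequality \eqref{eq:mgf} always holds with
$(\sigma,\alpha)=(\frac12,0)$ as well. This is Hoeffding's lemma \citep{hoeffding1963}.

\subsection{Regret Analyses}\label{sec:results}

The burn-in length of \citet{xk} is a maximum of several terms. It involves a parameter
$c_0\in(0,1)$, which their theorem allows to depend on $K$, $M$, $\Delta$ and two
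tolerances $\epsilon,\delta$. The regret bounds need only one of these terms, so we assume
just that
\[
4K\log_2T/c_0\le L\le T.
\]
Put
\[
b=\lfloor L/K\rfloor,\qquad t_0=\lfloor c_0b\rfloor,\qquad D=K(K+M),\qquad
\kappa=1+2Mc_0+2D/b.
\]
Then $L\ge4K$, $t_0\le b-1$ and $b\ge4\log_2T/c_0-1\ge4\ln T/c_0$. Define the event
\[
A^\circ=\{G_t\text{ is connected and }t+1-t_{m,j}\le t_0
\text{ for all $m,j$ and all }L\le t\le T\}.
\]
The original bounds are conditional on $A_{\epsilon,\delta}=A_1\cap A_2\cap A_3$. The
event $A_3$ is connectivity. The event $A_2$ asks for a common bound on the delays that is
at most $c_0$ times every pull count after the burn-in period, and the smallest such count
is $b$. The event $A_1$ concerns empirical edge frequencies, and we do not use it. Thus
$A_{\epsilon,\delta}$ is determined by $G$ and is contained in $A^\circ$.

We first record that $A^\circ$ is likely. This takes the place of Theorem~1 of \citet{xk}
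and is not used in proving the conditional regret bounds.

\begin{theorem}\label{thm:event}
Let $0<\epsilon<1$. Suppose that the graphs are independent and follow either the uniform
model or the E-R model with
$c\ge\frac12+\frac12\sqrt{1-(\frac{\epsilon}{MT})^{2/(M-1)}}$. If
$\min\{c_0L/K,\,L-\tau_1\}\ge\log_2(M^2T/\epsilon)$, then $P(A^\circ)\ge1-3\epsilon$.
\end{theorem}

The regret bounds hold under either of two conditions on the parameters:
\begin{itemize}
\item[(i)] $C_1\ge4\kappa\sigma^2$ and $C_2\ge4\kappa\alpha$, with any $c_0\in(0,1)$;
\item[(ii)] $c_0\le\Delta^2/8$, with any $C_1,C_2\ge0$.
\end{itemize}
The main result is the following.

\begin{theorem}\label{thm:main}
Assume Sub-g, and assume (i) or (ii). For every graph sequence in $A^\circ$,
\[
E[R_T\mid G]\le L+D+\sum_{i\ne i^*}\Bigl(\frac{4C_1\ln T}{\Delta_i}+1\Bigr).
\]
In particular, under any law of the graphs with $P(A_{\epsilon,\delta})>0$, the bound of
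\citet[Theorem~2]{xk} holds:
\begin{equation}\label{eq:original}
E[R_T\mid A_{\epsilon,\delta}]\le L+\sum_{i\ne i^*}
\Bigl(\max\Bigl\{\Bigl[\frac{4C_1\ln T}{\Delta_i^2}\Bigr],2D\Bigr\}
+\frac{2\pi^2}{3P(A_{\epsilon,\delta})}+K^2+(2M-1)K\Bigr),
\end{equation}
where $[\,\cdot\,]$ denotes rounding in either direction.
\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:proofs}. Pull counts differ across clients by at
most $D$, and $\tilde\mu^m_i(t)$ is a convex combination of snapshots of mean age at most
$(M-1)t_0$. A union bound makes all possible snapshots accurate at once, so the estimator
is accurate by Jensen's inequality. The largest pull count of an arm grows only through
UCB pulls, and the single-agent argument bounds it.
\end{proof}

The same proof gives the two companion results.

\begin{theorem}\label{thm:sube}
Assume Sub-e, and assume (i) or (ii). For every graph sequence in $A^\circ$,
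\[
E[R_T\mid G]\le L+D+\sum_{i\ne i^*}\Bigl(\frac{4C_1\ln T}{\Delta_i}+4C_2\ln T+1\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:free}
Assume Sub-g or Sub-e, and assume (i) or (ii). For every graph sequence in $A^\circ$,
\[
E[R_T\mid G]\le L+D+K\bigl(2\sqrt{C_1T\ln T}+4C_2\ln T+1\bigr).
\]
Under (i) no parameter needs to depend on the gaps, and for $L=O(\log T)$ the bound is
$O(\sqrt{T\log T})$.
\end{theorem}

\begin{remark}[\textbf{Specification of the parameters}]
Two values of $C_1$ occur in \citet{xk}.

Their statements have $C_1=96\sigma^2(M+2)/M^3$. Condition (ii) proves the stated bounds
with this constant for all $M$, $K$ and $T\ge L$, by the permitted choice
$c_0=\Delta^2/8$. Appendix~\ref{app:constants} shows that for large $M$ the bounds with
this constant are false unless $c_0=O(\Delta^2)$. A bound that is free of the gaps
therefore needs a larger constant.

Their proofs (Propositions~8 and~9) require $C_1\ge8\sigma^2(M+2)$. If $b\ge D$, then
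$\kappa\le2M+3$, so such a $C_1$ satisfies (i). The inequality $b\ge D$ holds at every
horizon if $c_0\le4/D$, and for every $c_0$ once $T$ is large. When $b<D$, condition (i)
may ask for a larger $C_1$. The original argument does not cover that range either: its
Proposition~9 assumes more than $2D$ pulls and is applied to the optimal arm. For Sub-e,
condition (i) bounds $C_2$ below in terms of $\alpha$, as does the proof of their
Proposition~12.

Finally, $\kappa\le1+2Dc_0$. Hence $c_0=1/(2D)$, $C_1=8\sigma^2$ and $C_2=8\alpha$ satisfy
(i) for all $M$, $K$ and $T\ge L$.
\end{remark}

\begin{remark}[\textbf{The upper bound on the expected regret}]
Since $R_T\le T$, under the hypotheses of Theorem~\ref{thm:event} the bounds on
$E[R_T\mid G]$ also hold for $E[R_T]$ after adding $3\epsilon T$.
\end{remark}

\begin{remark}[\textbf{Comparison with previous work}]
Theorems~\ref{thm:main} and~\ref{thm:sube} have $1/\Delta_i$ where the original bounds
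have $1/\Delta_i^2$, and Theorem~\ref{thm:free} saves a factor $\sqrt{\log T}$. The
explicit forms of the two companion bounds follow as well. Put
$H=K^2+(2M-1)K\ge D+K$ and $Q_i=\max\{16C_1\ln T/\Delta_i^2,\,4C_2\ln T/\Delta_i\}$. The
bound in Theorem~3 of \citet{xk} is at least
$L+\sum_{i\ne i^*}(1+\Delta_i)(Q_i-1+H)$, while each summand in our
Theorem~\ref{thm:sube} is at most $\frac54\Delta_iQ_i+1$. The bound in their Theorem~4, in
the form proved in their appendix, is at least
\[
L+H+K\bigl(\sqrt{C_1T\ln T\,(\ln T+1)}+C_2\ln T\,(\ln T+1)\bigr).
\]
This is at least ours, because $T\ge8\log_2T$ forces $\ln T\ge3$.
\end{remark}

\section{Conclusions and Future Work}

The regret bounds for DrFed-UCB follow from two deterministic properties of the algorithm
and one union bound that does not involve the algorithm. We have not determined the
smallest exploration constant that works with a burn-in period free of the gaps. Our
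results place it between the orders $\sigma^2/M$ and $\sigma^2$.

\appendix

\section{Proof of results in Section~\ref{sec:results}}\label{app:proofs}

\subsection{Lemmas and Propositions}

Fix a graph sequence in $A^\circ$, and write $n^*_i(t)=\max_mn_{m,i}(t)$. The first two
lemmas hold for every realization of the rewards.

\begin{Lemma}\label{lem:counts}
\textup{(a)} If $n_i^*$ increases in a round $t>L$, then some client $m$ with
$n_{m,i}(t)=n_i^*(t)$ makes a UCB pull of arm $i$ in that round.

\textup{(b)} For every client $m$ and $L<t\le T+1$, we have
$\sum_i\bigl(n_i^*(t)-n_{m,i}(t)\bigr)\le D$.
\end{Lemma}

\begin{proof}
Induction on \eqref{eq:N} gives $n_{m,i}(t)\le N_{m,i}(t)\le n_i^*(t)$. A client that
raises $n^*_i$ has $n_{m,i}(t)=n_i^*(t)$, so it is not behind on arm $i$. This proves (a).

For $s>L$, consider the clients whose counter $N_{\cdot,i}$ is at least $n_i^*(s)$. This
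set is nonempty in round $s$, and by connectivity it gains a member in each round until it
contains everyone. For $s=L+1$ it contains everyone from the start. Taking
$s=\max\{L+1,t-M+1\}$ gives
\begin{equation}\label{eq:flood}
N_{m,i}(t)\ge n_i^*(s)\ge n_i^*(t+1)-M.
\end{equation}
The sum in (b) equals $\Phi(t)=\sum_in_i^*(t)-(t-1)$ for every $m$, and $\Phi(L+1)=0$. If
nobody makes a UCB pull in round $t$, then $\Phi(t+1)=\Phi(t)-1$ by (a). Otherwise some
client $m$ is behind on no arm, and \eqref{eq:flood} yields
\[
\Phi(t+1)\le\sum_i\bigl(N_{m,i}(t)+M-n_{m,i}(t)\bigr)\le K(K+M)=D.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:mix}
For $L<t\le T$, each estimator is a convex combination
\[
\tilde\mu^m_i(t)=\sum_{k=1}^M\sum_{s=L+1}^tw_{k,s}Y^k_i(s)
\qquad\text{with mean age}\qquad\sum_{k,s}w_{k,s}(t-s)\le(M-1)t_0.
\]
\end{Lemma}

\begin{proof}
For $t=L+1$ the estimator is a snapshot of age $0$. In \eqref{eq:mu}, weight $1/M$ goes to
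a snapshot of age $0$. The remaining weight goes to estimators dated between $t+1-t_0$ and
$t$. By induction, the mean age at time $t+1$ is at most
$(1-\frac1M)\bigl(t_0+(M-1)t_0\bigr)=(M-1)t_0$.
\end{proof}

Let $\phi(u)=2\sigma\sqrt u+4\alpha u$, which is increasing and concave. For a vector
$\mathbf n=(n_1,\dots,n_M)$ of sample sizes, put
\[
Z_i(\mathbf n)=\frac1M\sum_{j=1}^M\frac1{n_j}\sum_{r=1}^{n_j}\bigl(X^j_{i,r}-\mu^j_i\bigr).
\]
Every snapshot of arm $i$ equals $\mu_i+Z_i(\mathbf n)$ for some $\mathbf n$. Call round
$t$ \emph{good} if $|Z_i(\mathbf n)|\le\phi(\ln t/\min_jn_j)$ for all arms $i$ and all
$\mathbf n\in\{1,\dots,t\}^M$. This property depends only on the variables $X^j_{i,r}$,
and not on the graphs or the algorithm.

\begin{Lemma}\label{lem:good}
Let $B$ be the number of rounds $L<t\le T$ that are not good. Then $E[B]\le1$.
\end{Lemma}

\begin{proof}
Fix $t$, $i$ and $\mathbf n$. Put $\nu=\min_jn_j$, $u=\ln t/\nu$ and $\theta=4u/\phi(u)$,
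so that $\alpha\theta<1$ and $\theta^2\sigma^2\le4u$. The coefficients of the independent
variables in $Z_i(\mathbf n)$ are at most $1/(M\nu)$, and so is the sum of their squares.
Markov's inequality for $\exp(\pm M\nu\theta Z_i(\mathbf n))$ and \eqref{eq:mgf} give
\[
P\bigl(|Z_i(\mathbf n)|>\phi(u)\bigr)
\le2\exp\bigl(-M\nu(\theta\phi(u)-\theta^2\sigma^2/2)\bigr)
\le2e^{-2M\nu u}=2t^{-2M}.
\]
There are $Kt^M$ pairs $(i,\mathbf n)$ and $M\ge2$. Hence
$E[B]\le\sum_{t>L}2Kt^{-2}\le2K/L\le1$.
\end{proof}

\begin{Proposition}\label{prop:error}
In a good round $L<t\le T$, for every client $m$ and arm $i$,
\[
|\tilde\mu^m_i(t)-\mu_i|\le
\phi\Bigl(\min\Bigl\{\frac{\kappa\ln t}{n_i^*(t)},\ \frac{c_0}2\Bigr\}\Bigr).
\]
\end{Proposition}

\begin{proof}
Take the weights of Lemma~\ref{lem:mix}, and let $\nu_{k,s}$ be the smallest sample size
in $Y^k_i(s)$. As the round is good, Jensen's inequality gives
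\[
|\tilde\mu^m_i(t)-\mu_i|\le\sum_{k,s}w_{k,s}\,\phi\Bigl(\frac{\ln t}{\nu_{k,s}}\Bigr)
\le\phi(v\ln t),\qquad\text{where }v=\sum_{k,s}\frac{w_{k,s}}{\nu_{k,s}}.
\]
The means in $Y^k_i(s)$ were sent in round $s-t_0$ or later, so
$\nu_{k,s}\ge\min_jn_{j,i}(s-t_0)$. We use this twice.

First, $s-t_0\ge L+1-t_0$. In the last $t_0\le b-1$ burn-in rounds a client pulls arm $i$
at most $\lceil(b-1)/2\rceil\le b/2$ times. Hence $\nu_{k,s}\ge b/2$, and
$v\ln t\le2\ln T/b\le c_0/2$.

Second, a count grows by at most one per round, so Lemma~\ref{lem:counts}(b) gives
$n_i^*(t)\le\nu_{k,s}+(t-s+t_0)+D$. Dividing by $\nu_{k,s}\ge b/2$ and averaging, we get
\[
v\,n_i^*(t)\le1+\frac2b\,(Mt_0+D)\le\kappa.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:event}]
We use the same two union bounds as Propositions~5 and~6 of \citet{xk}. Each edge has
probability at least $\frac12$. In the uniform model this holds because adding the edge
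maps the connected graphs without it injectively to those with it. Let
$h=\min\{t_0,L-\tau_1\}\ge\log_2(M^2T/\epsilon)-2$. The delay condition fails only if some
pair is non-adjacent in all of the $h$ rounds ending at some $t\in[L,T]$. This has
probability at most $\binom M2T2^{-h}\le2\epsilon$.

Only E-R graphs can be disconnected, and a disconnected graph has a vertex of degree less
than $(M-1)/2$. Since $c\ge\frac12$, a given vertex has such a degree in a given round
with probability at most $2^{M-1}(c(1-c))^{(M-1)/2}\le\epsilon/(MT)$. Summing over
vertices and rounds adds $\epsilon$.
\end{proof}

If the graphs are instead successive states of the edge-flipping chain, an absent edge is
inserted with probability $1/\binom M2$ at each step. The same union bound then gives
$1-P(A^\circ)\le\binom M2T\bigl(1-1/\binom M2\bigr)^{h-1}$, with no estimate of the mixing
time.

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:sube} and~\ref{thm:free}]
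Suppose that client $m$ makes a UCB pull of an arm $i\ne i^*$ in a good round $t$. Write
$e_a=|\tilde\mu^m_a(t)-\mu_a|$ for each arm $a$. Comparing the indices of $i$ and $i^*$
gives
\[
\Delta_i\le e_i+e_{i^*}+F(m,i,t)-F(m,i^*,t).
\]
Under (i), Proposition~\ref{prop:error} gives $e_a\le F(m,a,t)$ for every arm $a$. Under
(ii), we define $\phi$ with $(\sigma,\alpha)=(\frac12,0)$, and the proposition gives
$e_a\le\sqrt{c_0/2}\le\Delta/4$. In both cases $\Delta_i\le2F(m,i,t)$. With
$n=n_{m,i}(t)$, it follows that
\[
\Delta_in\le2\sqrt{C_1n\ln T}+2C_2\ln T
\le\frac{\Delta_in}2+\frac{2C_1\ln T}{\Delta_i}+2C_2\ln T.
\]
Therefore $n\le\ell_i$, where $\ell_i=4C_1\ln T/\Delta_i^2+4C_2\ln T/\Delta_i$.

By Lemma~\ref{lem:counts}(a), the positive integer $n_i^*(t)$ can thus increase in a good
round only while it is at most $\ell_i$. Hence
\[
n_i^*(T+1)\le n_i^*(L+1)+\min\{\ell_i,T\}+B.
\]
Lemma~\ref{lem:counts}(b) and $|\mu^m_{i^*}-\mu^m_i|\le1$ give
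\[
R_T=\frac1M\sum_m\sum_in_{m,i}(T+1)\bigl(\mu^m_{i^*}-\mu^m_i\bigr)
\le D+\sum_{i\ne i^*}\Delta_i\,n_i^*(T+1).
\]
Now $\sum_in_i^*(L+1)=L$, $\Delta_i\le1$, and $B$ is independent of $G$. By
Lemma~\ref{lem:good},
\[
E[R_T\mid G]\le L+D+\sum_{i\ne i^*}\bigl(\Delta_i\min\{\ell_i,T\}+1\bigr).
\]
Bounding the minimum by $\ell_i$ gives Theorem~\ref{thm:sube} and, with $C_2=0$, the first
bound of Theorem~\ref{thm:main}. Inequality \eqref{eq:original} follows by averaging over
$A_{\epsilon,\delta}\subseteq A^\circ$, because $\Delta_i\ell_i+1\le[\ell_i]+2$ and
$D\le K^2+(2M-1)K$. Theorem~\ref{thm:free} follows from
$\min\{4C_1\ln T/\Delta_i,\ \Delta_iT\}\le2\sqrt{C_1T\ln T}$.
\end{proof}

\section{Choices of parameters $c_0$ and $C_1$ in Theorem~\ref{thm:main}}
\label{app:constants}

This appendix is not needed for the proofs above. It shows that a small $C_1$ must be paid
for by a long burn-in period. The mechanism is the familiar failure of UCB with too little
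exploration; see \citet{salomon2013} for the single-agent case.

Take $K=2$ and the E-R model with $c=1$, so that all graphs are complete and conditioning
on them has no effect. At every client, the optimal arm is Bernoulli$(\frac12)$ and the
other arm always pays $\frac12-\Delta$. Label the arms so that the optimal one has exactly
$b$ burn-in pulls. Here $\sigma^2=\frac14$.

\begin{Proposition}\label{prop:lower}
In this instance, suppose that $C_1\le1/(256M)$, $C_2\le\frac32C_1$ and
$b\le\ln T/(64M\Delta^2)$. Then, for either radius $F$,
\[
E[R_T]\ge\frac{\Delta\,(T-L)}{e^2(Mb+1)\,T^{1/4}}.
\]
\end{Proposition}

\begin{proof}
Put $n=Mb$ and $y=\frac14\sqrt{\ln T/n}$. Since $\ln T/b\le\frac14$, we have
$y\le\frac18$. The hypotheses give $\Delta\le y/2$, and also $F<y/2$ for an arm with $b$
pulls.

Let $Y$ be the mean of all $n$ burn-in rewards of the optimal arm, and suppose that
$Y\le\frac12-y$. As long as nobody pulls this arm again, all clients have equal counts, so
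none is behind. By \eqref{eq:mu}, their estimators of this arm remain equal to $Y$. Its
index is then below $\frac12-y/2\le\frac12-\Delta$, while the other index is at least
$\frac12-\Delta$. So the optimal arm is never pulled again, and $R_T\ge\Delta(T-L)$.

For $p\in[0,1]$ with $np$ an integer, $P(Y=p)\ge(n+1)^{-1}e^{-n\,\mathrm{kl}(p,1/2)}$,
where $\mathrm{kl}$ is the Bernoulli relative entropy
\citep[Theorem~11.1.4]{cover2006}. The inequality $\ln x\le x-1$ gives
$\mathrm{kl}(p,\frac12)\le4(p-\frac12)^2$. For $p=\lfloor n(\frac12-y)\rfloor/n$ we obtain
\[
n\,\mathrm{kl}(p,\tfrac12)\le4n\Bigl(y+\frac1n\Bigr)^2
=\frac{\ln T}4+8y+\frac4n\le\frac{\ln T}4+2.
\]
The claim follows because $R_T\ge0$ always holds in this instance.
\end{proof}

\begin{remark}
The constant $C_1=96\sigma^2(M+2)/M^3$ meets the first hypothesis when $M\ge10^4$. For
fixed $\epsilon$, $\delta$ and $c_0$ and large $T$, the burn-in length of \citet{xk} is at
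most $\gamma\ln T/c_0$, where $\gamma$ depends only on $M$ and $\delta$. If
$c_0\ge32\gamma M\Delta^2$, Proposition~\ref{prop:lower} therefore gives expected regret at
least $T^{3/4-o(1)}$, which exceeds all three regret bounds. For this $C_1$, the dependence
on $\Delta$ in condition (ii) is thus of the right order.
\end{remark}

\end{document}
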